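# Threshold Saturation by a Receive Antenna Array in MIMO DS-CDMA Channels with Narrow Angular Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate message passing (AMP) in a MIMO DS-CDMA uplink with i.i.d. Gaussian spreading, bounded symbols and gains, and a uniform linear receive array of $N$ antennas with known channels. The many-user limit is taken first. At high load AMP can stall far from the optimal detector, and the usual remedy is to build spatial coupling into the spreading. We show that the array itself supplies the coupling. For single-path users spread uniformly over directions, an empty sector whose width in beamwidths does not depend on $N$ brings AMP within any prescribed tolerance of the optimal effective noise level in $O(N)$ iterations. For single-path users with any continuous load profile, we determine the limit of AMP as $N\to\infty$, in almost every direction and for all but countably many noise levels. Away from transition points, silencing a vanishing fraction of these users makes AMP an asymptotically optimal front end. Under uniform load, optimality extends to multipath channels with vanishing angular spread, up to an arbitrarily small change of load. The proofs do not use the replica method.

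## I. Introduction

A heavily loaded uplink needs a multiuser detector that exploits the data modulation at an affordable cost. For direct-sequence code-division multiple access (DS-CDMA) with one receive antenna, the optimal detector is described by a scalar fixed-point equation [2], [3], [5], [6]. Message passing [4] obeys the same equation but can select a different solution. The optimal detector selects the solution that minimizes a potential, whereas message passing stops at the noisiest one.

Spatial coupling removes this gap, an effect called threshold saturation [7]. It has been applied to CDMA [8], [9] and to compressed sensing [10]. General proofs exist for scalar recursions coupled by linear averaging [11], [12], and a bounded seed is known to suffice for multidimensional coupled erasure codes [13]. In these works the coupling is designed into the graph or the spreading matrix. The closest idea known to us is due to Javanmard and Montanari [14], who obtained coupling from the frequency spread of designed Gabor measurements and observed saturation numerically.

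For multiple-input multiple-output (MIMO) DS-CDMA, Takeuchi, Tanaka, and Yano [1] used the replica method to derive a matrix fixed-point equation for arbitrary channel matrices. They evaluated it for i.i.d. fading, found that optimal detection is especially valuable just below a "waterfall" load, and suggested message passing as a practical approximation. Their equation raises a question that has no single-antenna counterpart. *Can the geometry of the channel matrices carry message passing all the way to the waterfall, with the i.i.d. spreading left unchanged?*

We show that it can when the receiver has a large uniform linear array and each user has a narrow angular spread. Users in neighboring directions interfere through overlapping beams, and an empty sector starts a detection wave that travels in angle. The coupling acts through a matrix inverse rather than a linear average, so the recursion is not of the form treated in [11], [12]. We instead construct a matrix supersolution variationally and rotate it through the directions. This adapts the sweeping method for semilinear elliptic equations [17].

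Section II gives the model and Section III the main results. Section IV contains examples, including one showing that the effect is absent under isotropic fading. Section V discusses limitations and Section VI concludes. The proofs are in the appendices.

Logarithms are natural, and Hermitian matrices are ordered by positive semidefiniteness. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the $L^1$ or trace norm. Integrals over $\theta$ are over $\mathbb T=\mathbb R/\mathbb Z$ unless indicated.

## II. Model

### A. MIMO DS-CDMA Channel

There are $K$ users with $M$ antennas each, and the spreading factor is $L$. The receiver observes $Y=(y_1,\dots,y_L)$, where

$$y_l=\sum_{k=1}^K s_{lk}H^kx^k+n_l\in\mathbb C^N. \tag{1}$$

This is the time spreading scheme of [1]. The space-time spreading scheme with i.i.d. antenna symbols is also of this form, with each transmit antenna counted as a user. Our results thus cover both.

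**Assumption 1.** The chips $s_{lk}\sim\mathcal{CN}(0,1/L)$, the noises $n_l\sim\mathcal{CN}(0,N_0I)$, and the symbols $x^k$ are independent. Each $x^k$ is a copy of a bounded zero-mean vector $x$. The receiver knows the channels and $\mathcal S=\{s_{lk}\}$.

A direction is a spatial frequency $\theta\in\mathbb T$, that is, the sine of the arrival angle times the antenna spacing in wavelengths. Put

$$D(\theta)=\operatorname{diag}(e^{2\pi in\theta})_{n=0}^{N-1},\qquad a(\theta)=N^{-1/2}D(\theta)(1,\dots,1)^T .$$

An arc of $r$ *beamwidths* is an arc of length $r/N$.

**Assumption 2.** The channels $H^k=D(\theta_k)G^k$ are deterministic and, for fixed $N$, uniformly bounded. As $L\to\infty$,

$$\frac1L\sum_k\delta_{(\theta_k,G^k)}\to N\rho(\theta)\,d\theta\otimes\operatorname{law}(G)\quad\text{weakly}.$$

The *load profile* satisfies $0\le\rho\le\bar\rho$. The random matrix $G$ is independent of $x$, and $\mathrm E|(Gx)_n|^2\le P/N$ for each antenna $n$.

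Thus $K/L\to N\int\rho$. The channel is *single-path* if $G=a(0)g^T$, where the law of $g\in\mathbb C^M$ does not depend on $N$.

### B. Receiver Structure

For $\Lambda\ge0$ and $n\sim\mathcal{CN}(0,I)$, let

$$\Psi_\theta(\Lambda)=I\big(x;\Lambda^{1/2}D(\theta)Gx+n\,\big|\,G\big).$$

The gradient $\nabla\Psi_\theta(\Lambda)$ is the mean error covariance of the posterior mean of $D(\theta)Gx$ [16]. It is continuous and decreasing in $\Lambda$, and it is at most the signal covariance $\Sigma_\theta=\nabla\Psi_\theta(0)$. The fixed-point equation of [1] is $W=F(W)$, where

$$F(W)=N_0I+N\int\rho(\theta)\nabla\Psi_\theta(W^{-1})\,d\theta .$$

The solution predicted there for optimal detection is the inverse of a minimizer of

$$\Phi_\rho(\Lambda)=\int\rho(\theta)\Psi_\theta(\Lambda)\,d\theta+\frac{d(\Lambda)}N,\qquad d(\Lambda)=\operatorname{tr}(N_0\Lambda-I)-\ln\det(N_0\Lambda).$$

Set $W^0=N_0I+N\int\rho\,\Sigma_\theta\,d\theta$ and $W^{t+1}=F(W^t)$. Since $F$ is increasing and bounded by $W^0$, the sequence decreases to the *largest* fixed point $W^\infty$.

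The AMP detector starts from $\hat X_k^0=0$ and computes

$$
\begin{aligned}
z_l^t&=y_l-\sum_ks_{lk}\hat X_k^t+(W^t-N_0I)(W^{t-1})^{-1}z_l^{t-1},\\
\tilde y_k^t&=\hat X_k^t+\sum_l\bar s_{lk}z_l^t,\\
\hat X_k^{t+1}&=\mathrm E\big[H^kx\,\big|\,H^kx+n'=\tilde y_k^t\big],\qquad n'\sim\mathcal{CN}(0,W^t).
\end{aligned}\tag{2}
$$

The last term of $z_l^t$ is omitted for $t=0$. We use the following case of the state evolution theorem of Çakmak, Gkiouzepi, Opper, and Caire.

**Fact 1** ([15, Theorem 1]). Suppose that the $H^k$ take finitely many values, each shared by a number of users proportional to $L$. For fixed $N$ and $t$, there are i.i.d. $\mathcal{CN}(0,W^t)$ vectors $n_k'$, independent of the symbols, such that $\mathrm E\sum_k\|\tilde y_k^t-H^kx^k-n_k'\|^2$ stays bounded as $L\to\infty$.

The spectral efficiencies per chip and per receive antenna are

$$\mathcal C_{\rm joint}=\frac{I(x^1,\dots,x^K;Y|\mathcal S)}{NL},\quad \mathcal C_{\rm sep}=\frac{\sum_kI(x^k;Y|\mathcal S)}{NL},\quad \mathcal C_{\rm amp}^t=\frac{\sum_kI(x^k;\tilde y_k^t|\mathcal S)}{NL}.$$

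By data processing, no detector front end followed by single-user decoders exceeds $\mathcal C_{\rm sep}$.

## III. Main Results

Assumptions 1 and 2 hold throughout. Propositions 1–3 concern single-path channels, and Proposition 4 concerns general $G$.

**Definition 1.** For a single-path channel, let $\psi(\gamma)=I(x;\sqrt\gamma\,g^Tx+n\,|\,g)$ with $n\sim\mathcal{CN}(0,1)$. Let $\mathcal E=\psi'\in[0,P]$ be the corresponding mean-squared error. For a load $p\ge0$, define

$$f_p(v)=N_0+p\,\mathcal E(1/v),\qquad U_p(v)=p\,\psi(1/v)+\frac{N_0}v+\ln\frac v{N_0}-1 .$$

Let $u(p)=\min U_p$, and let $v_{\rm opt}(p)$ be the largest minimizer. The *effective noise* in direction $\theta$ is

$$v[W](\theta)=\frac1{a(\theta)^HW^{-1}a(\theta)} .$$

Since $U_p'(v)=(v-f_p(v))/v^2$, all minimizers are fixed points of $f_p$. The minimizer is unique except at countably many loads, the transition points, where the concave function $u$ has a corner. Put

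$$B=2N_0+\bar\rho P,\qquad \epsilon(r)=\frac B{N_0}\cdot\frac{3+\ln r}{r}.$$

**Proposition 1 (saturation).** Consider a single-path channel. Let $p\le\bar\rho$, $v>0$, and $\Delta\in(0,1]$ satisfy $U_p(y)\ge u(p)+\Delta$ for all $y\ge v$. Let $J$ be an arc or the whole circle. Suppose that $\rho\le p$ on $J$, and that $\rho=0$ on a subarc of $r\ge1$ beamwidths with $\epsilon(r)<\Delta/2$. Then

$$v[W^t](\theta)<v\qquad\text{for all } t\ge\frac{8\pi BN}{N_0\Delta}$$

and all $\theta\in J$ at distance at least $r/N$ from the ends of $J$, if it has any.

Every $v>v_{\rm opt}(p)$ admits such a $\Delta$, and $r$ does not depend on $N$. In a uniformly loaded system it therefore suffices to silence a fraction $O(1/N)$ of the users.

When the load varies with direction, the wave can be blocked. The next definition describes where.

**Definition 2.** For continuous $\rho$, let

$$\Omega=\big\{(\theta,v)\in\mathbb T\times(0,\infty):\ U_{\rho(\theta)}(y)<U_{\rho(\theta)}(v)\text{ for some }y>v\big\}.$$

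A *barrier* is a continuous function on $\mathbb T$ whose graph lies in $\Omega$. Let $v_{\rm mp}(\theta;N_0)$ be the pointwise supremum of all barriers.

The set $\Omega$ is open and grows with $N_0$. It contains all points with $v<N_0$ and none with $v\ge N_0+\bar\rho P$.

**Proposition 2 (limit of message passing).** For a single-path channel, a fixed continuous $\rho$, and every $\theta$,

$$v_{\rm mp}(\theta;N_0)\le\liminf_{N\to\infty}v[W^\infty](\theta)\le\limsup_{N\to\infty}v[W^\infty](\theta)\le\lim_{\eta\downarrow0}v_{\rm mp}(\theta;N_0+\eta).$$

For all but countably many $N_0$, the two outer terms agree for almost every $\theta$.

There is no restriction on the number of fixed points of $f_p$.

We next compare AMP with the true optimum. In the *notched* system, the users in $\lfloor\sqrt N\rfloor$ equally spaced arcs of $N^{1/4}$ beamwidths are silenced. These arcs have total length at most $N^{-1/4}$.

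**Proposition 3 (optimality).** Consider a single-path channel with a fixed $\rho$ that is continuous almost everywhere. Take $L\to\infty$, then $t\to\infty$, then $N\to\infty$, where the inner limits may be upper or lower limits.

(a) In both the full and the notched system, $\mathcal C_{\rm joint}\to\int u(\rho(\theta))\,d\theta$.

(b) Suppose that $U_{\rho(\theta)}$ has a unique minimizer for almost every $\theta$, and put

$$\mathcal C^*=\int\rho(\theta)\,\psi\big(1/v_{\rm opt}(\rho(\theta))\big)\,d\theta .$$

Then $\limsup\mathcal C_{\rm sep}\le\mathcal C^*$ in both systems, and $\mathcal C^t_{\rm amp}\to\mathcal C^*$ in the notched system. If $\rho$ is constant on an arc of length less than one and zero elsewhere, then $\mathcal C^t_{\rm amp}\to\mathcal C^*$ in the full system too.

For multipath channels there is in general no scalar description. We measure the angular spread on a scale $\alpha$ by

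$$\lambda=\int_{-1/2}^{1/2}\min\Big(1,\frac{|\omega|}\alpha\Big)\,N\,\mathrm E|a(\omega)^HGx|^2\,d\omega .$$

**Proposition 4 (multipath channels).** Let $p>0$, $\kappa\in(0,1]$, and $\alpha=r/N$ with an integer $1\le r<N$. Define the rates per user

$$R_{\rm amp}=\liminf_{t\to\infty}\liminf_{L\to\infty}\frac{\mathcal C^t_{\rm amp}}{p(1-\alpha)},\qquad R_{\rm opt}=\limsup_{L\to\infty}\frac{\mathcal C_{\rm sep}}{p+\kappa}.$$

For $R_{\rm amp}$, the profile is zero on an arc of length $\alpha$ and equal to $p$ elsewhere. For $R_{\rm opt}$, it is identically $p+\kappa$. Then

$$R_{\rm amp}\ge R_{\rm opt}-C\,\frac{\lambda^{1/4}+\alpha^{1/2}}{\kappa},$$

where $C$ depends only on $p$, $P$, and $N_0$.

For example, let $G=\sum_ja(\omega_j)g_j^T$, where $|\omega_j|\le\sigma$ and the paths carry independent uniform phases. Such a matrix can have full rank. The estimate (4) below gives $\lambda\le P\,[\sigma/\alpha+(3+\ln r)/r]$. If $N\to\infty$ and $\sigma\to0$, however slowly, the error therefore vanishes for fixed $\kappa$ and a suitable $\alpha\to0$.

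## IV. Examples

We use single-path channels with a nonzero signal. For a bounded function $w$, define the Toeplitz matrix

$$T(w)=N\int w(\theta)\,a(\theta)a(\theta)^H\,d\theta .$$

The map $T$ preserves order and $T(1)=I$. Also $D(s)T(w)D(s)^H=T(w(\cdot-s))$. A user in direction $\theta$ sees a scalar channel with noise variance $v[W](\theta)$, so

$$F(W)=T(w)\quad\text{with}\quad w(\theta)=f_{\rho(\theta)}\big(v[W](\theta)\big). \tag{3}$$

*Size of the gain.* If $\rho\equiv p$, then $W^t=v_tI$ with $v_{t+1}=f_p(v_t)$, as for one antenna. When $p\,\mathcal E(1)\ge1$, we have $v_t\ge1$ for all $t$, however small $N_0$ is. Now let $x$ have a finite alphabet and entropy $H(x)$. Then $u(p)\le U_p(N_0)\le pH(x)$, while $U_p(y)\ge\ln(y/N_0)-1$. Proposition 1 applies with $\Delta=1$ and $v=N_0e^{2+pH(x)}$. An empty sector, whose width in beamwidths depends on $N_0$ but not on $N$, thus lowers the effective noise from at least $1$ to $O(N_0)$.

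*The sector and the geometry are both needed.* Suppose that $f_p(v)=v+\eta$ for some $v>v_{\rm opt}(p)$ and $\eta>0$. Whenever $F(vI)\ge vI$, we have $W^t\ge vI$ for all $t$, so AMP stalls.

First, empty a set $A$ of total length $r/N$ from the profile $\rho\equiv p$. Since $\|T(1_A)\|\le\operatorname{tr}T(1_A)=r$, AMP stalls if $r\le\eta/(pP)$. The order $1/N$ of the silenced fraction in Proposition 1 is therefore optimal.

Second, replace $a(\theta)$ by an isotropic unit vector $h\in\mathbb C^N$, keeping $K/L\to pN$. The recursion is again $v_{t+1}=f_p(v_t)$. Silence the users whose $h$ lies in any set $A$ of probability $\varepsilon$. For every unit vector $z$, the Cauchy–Schwarz inequality gives $N\,\mathrm E[|z^Hh|^21_A]\le\sqrt{2\varepsilon}$. Hence AMP stalls if $pP\sqrt{2\varepsilon}\le\eta$, for every $N$.

*Shielding.* Keep the same $p$ and $v$. Take a continuous profile with $\rho\ge p$ on a closed arc $J$ and $\rho=p$ in its middle. Let the load at both ends of $J$ be so high that all minimizers of $U_\rho$ there exceed $v$. Then $\Omega$ contains $J\times\{v\}$ and the vertical segments below its ends. A function that equals $v$ on $J$ and falls steeply to $N_0/2$ outside is a barrier. By Proposition 2, AMP stays suboptimal in the middle of $J$, even if most other directions are empty. Notches restore optimality.

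## V. Discussion

The limit in Proposition 2 is nonlocal: it depends on whether the wave can reach a direction, as well as on the load there. The notches of Proposition 3 remove this dependence by scheduling alone. Sector antennas, or an antenna spacing below half a wavelength, already provide one empty arc.

The results have the following limitations. The many-user limit precedes the limits in $t$ and $N$, and the achievability statements use Gaussian chips through Fact 1. Proposition 4 leaves a gap when the angular spread is fixed and positive. The constants are not optimized, so we make no claim about practical array sizes. Finally, a width of order $\Delta^{-1}\ln(2/\Delta)$ beamwidths suffices in Proposition 1, but we have not shown that this dependence on $\Delta$ is necessary.

## VI. Conclusion

For a uniform linear array and narrow angular spread, the matrix fixed-point equation of MIMO DS-CDMA describes a spatially coupled system, although the spreading is i.i.d. An empty sector serves as the seed. Under the conditions of Propositions 3 and 4, message passing then approaches the spectral efficiency of the optimal front end. For single-path channels with a continuous load profile, barriers describe how far it gets without scheduling.

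## Appendix A: Proof of Proposition 1

Write $V_s=D(s)VD(s)^H$.

**Lemma 1 (sweeping).** Let $V>0$ and $\eta>0$. Suppose that $F(V_s)\le V_s-\eta I$ for all $s$ in an interval containing $0$. If $0<W\le V$, then $F^t(W)\le V_s$ for all $s$ in that interval with $|s|\le t\eta/(4\pi N\|V\|)$.

*Proof.* We have $\|V_s-V_{s'}\|\le4\pi N\|V\||s-s'|$. If $F^t(W)\le V_s$, then $F^{t+1}(W)\le V_s-\eta I\le V_{s'}$ whenever $|s-s'|\le\eta/(4\pi N\|V\|)$. The claim follows by induction. ∎

We have $a(\theta)^HT(\gamma)a(\theta)=(\mathcal K_N*\gamma)(\theta)$, where $\mathcal K_N$ is the Fejér kernel. It has integral one, and $\mathcal K_N(s)\le\min(N,1/(4Ns^2))$ for $|s|\le1/2$. Direct integration gives, for $r\ge1$,

$$2\int_{-1/2}^{1/2}\mathcal K_N(s)\min(N|s|,r)\,ds\le\tfrac32+\ln(2r)\le3+\ln r. \tag{4}$$

We also use the Berezin–Lieb inequalities [18]:

$$\ln\det\Lambda\le N\int\ln(a^H\Lambda a)\,d\theta,\qquad \ln\det T(\gamma)\ge N\int\ln\gamma\,d\theta . \tag{5}$$

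The first is Jensen's inequality applied to $\ln\det\Lambda=N\int a^H(\ln\Lambda)a\,d\theta$. For the second, take an orthonormal eigenbasis $(e_j)$ of $T(\gamma)$. Apply Jensen's inequality with each of the probability densities $N|e_j^Ha|^2$, which sum to $N$.

For a continuous $\varphi:(0,\infty)\to[N_0,B]$, let $U^\varphi$ be a primitive of $(y-\varphi(y))/y^2$. Its minimizers lie in $[N_0,B]$. If $|\varphi-\tilde\varphi|\le\eta$, then

$$U^\varphi-U^{\tilde\varphi}\text{ varies by at most }\eta/N_0\text{ on }[N_0,\infty). \tag{6}$$

**Lemma 2.** Let $\varphi$ be as above, let $c\in[N_0,B]$, and let $A$ be an arc of $r\ge1$ beamwidths. There is a matrix $V=T(w)$ with $w=\varphi(v[V])$ on $A$ and $w=c$ off $A$, and a point $\theta_0\in A$, such that

$$U^\varphi\big(v[V](\theta_0)\big)\le\min U^\varphi+\epsilon(r).$$

*Proof.* Put $\chi_\theta(\gamma)=\int_0^\gamma\varphi(1/\gamma')\,d\gamma'$ for $\theta\in A$, and $\chi_\theta(\gamma)=c\gamma$ otherwise. Consider

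$$\mathcal F(\Lambda)=N\int\chi_\theta(a^H\Lambda a)\,d\theta-\ln\det\Lambda .$$

Since $\mathcal F(\Lambda)\ge N_0\operatorname{tr}\Lambda-\ln\det\Lambda$, there is a minimizer $\Lambda>0$. Stationarity says that $V=\Lambda^{-1}$ has the stated form.

Let $\mathcal U_\theta(y)=\chi_\theta(1/y)+\ln y$. On $A$ this is $U^\varphi$ up to a constant, and off $A$ it is minimized at $c$. By (5),

$$\min\mathcal F\ge N\int\mathcal U_\theta\big(v[V](\theta)\big)\,d\theta .$$

Let $1/\gamma_0$ equal a minimizer of $U^\varphi$ on $A$, and $c$ elsewhere. Each $\chi_\theta$ is $B$-Lipschitz, so (5) also gives

$$\min\mathcal F\le\mathcal F(T(\gamma_0))\le N\int\min\mathcal U_\theta\,d\theta+BN\|\mathcal K_N*\gamma_0-\gamma_0\|_1 .$$

We have $\|\gamma_0(\cdot-s)-\gamma_0\|_1\le(2/N_0)\min(|s|,r/N)$, so the last term is at most $r\epsilon(r)$ by (4). The nonnegative function $\mathcal U_\theta(v[V](\theta))-\min\mathcal U_\theta$ therefore has average at most $\epsilon(r)$ over $A$. ∎

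To prove Proposition 1, put $\eta=N_0\Delta/2$. Apply Lemma 2 to the empty arc $A$, with $\varphi=f_p+\eta$ and $c=B$. By (6), $U_p(v[V](\theta_0))<u(p)+\Delta$. Hence $v[V](\theta_0)<v$.

The matrix $W^0$ equals $T(N_0+\rho\,\mathcal E(0))$. Its symbol is $N_0$ on $A$ and at most $B$ elsewhere, so $W^0\le V$. Now let $A+s\subset J$. On $A+s$ we have $f_{\rho(\theta)}\le\varphi-\eta$, and elsewhere $f_{\rho(\theta)}\le B-\eta$. By (3), $F(V_s)\le V_s-\eta I$.

Since $\|V\|\le B$, Lemma 1 gives $W^t\le V_s$ for all these shifts once $t\ge4\pi NB/\eta$. Therefore $v[W^t](\theta_0+s)\le v[V](\theta_0)<v$. The points $\theta_0+s$ cover the directions claimed. ∎

## Appendix B: Proof of Proposition 2

Write $v_N=v[W^\infty]$.

*Upper bound.* Let $\bar v(\theta)=\limsup_{N\to\infty,\,\theta'\to\theta}v_N(\theta')$. This function is bounded and upper semicontinuous. Fix $\eta\in(0,N_0/2]$. Choose $\delta\in(0,1/2)$ such that $P|\rho(\theta)-\rho(\theta')|\le\eta$ whenever $|\theta-\theta'|\le\delta$. Let $\Omega'$ be the set $\Omega$ for noise level $N_0+3\eta$. For $J=(\theta-\delta,\theta+\delta)$, we claim that

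$$\{\theta\}\times\big[\inf_J\bar v,\ \sup_J\bar v\big]\subset\Omega'. \tag{7}$$

Suppose that a level $v$ in this interval has $(\theta,v)\notin\Omega'$, and put $p=\rho(\theta)$. Then $v$ minimizes $U_p(y)+3\eta/y$ over $y\ge v$. It follows that $f_p(v)+3\eta\le v$, and that $v$ also minimizes $U_p(y)+2\eta/y$ over $y\ge v$. Put

$$\varphi(y)=f_p(\max(y,v))+2\eta,\qquad v'=f_p(v)+2\eta\le v-\eta .$$

The derivative of $U^\varphi$ on $(0,v]$ is $(y-v')/y^2$, and $U^\varphi\ge U^\varphi(v)$ on $[v,\infty)$. Hence

$$U^\varphi(y)\ge U^\varphi(v-\eta/2)>\min U^\varphi\qquad\text{for all }y\ge v-\eta/2 .$$

For a large $r$ independent of $N$, Lemma 2 with $c=B$ therefore gives $v[V](\theta_0)<v-\eta/2$, wherever the arc $A$ is placed.

Choose $v_1>v$ with $f_p(v_1)\le f_p(v)+\eta$. Since $\inf_J\bar v<v_1$, there is a fixed subarc of $J$ on which $v_N<v_1$ for all large $N$. Place $A$ in this subarc. By (3), the symbol of $W^\infty$ is at most $f_p(v_1)+\eta\le v'=\min\varphi$ on $A$, and at most $B$ elsewhere. Thus $W^\infty\le V$.

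On $J$ we have $f_\rho\le\varphi-\eta$, so $F(V_s)\le V_s-\eta I$ whenever $A+s\subset J$. Apply Lemma 1 to the fixed point $W^\infty$. It gives $v_N<v-\eta/2$ at all points of $J$ farther than $r/N$ from its ends. Hence $\sup_J\bar v\le v-\eta/2$, a contradiction. This proves (7).

Let $m(\theta)$ be the average of $\bar v$ over $(\theta-\delta,\theta+\delta)$. It is continuous, so by (7) it is a barrier for $\Omega'$. At any given $\theta$, the vertical segment from $m(\theta)$ to $\bar v(\theta)$ also lies in the open set $\Omega'$. Adding a sufficiently narrow tent function to $m$ gives a barrier through $(\theta,\bar v(\theta))$. Thus $\bar v(\theta)\le v_{\rm mp}(\theta;N_0+3\eta)$.

*Lower bound.* Let $m$ be a barrier and put $\tilde f_\theta(y)=\max(f_{\rho(\theta)}(y),m(\theta))$. Define $\tilde F$ by (3) with $\tilde f_\theta$ in place of $f_{\rho(\theta)}$. The iterates $\tilde F^t(BI)$ decrease to a fixed point $\tilde W$. This fixed point dominates every $V\le BI$ that satisfies $V\le\tilde F(V)$. We show that the cutoff at $m$ is inactive at $\tilde W$.

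Let

$$O=\{(\theta,y):\ y>m(\theta),\ f_{\rho(\theta)}(y)>m(\theta)\}.$$

This set is open, and increasing $y$ keeps a point in $O$. For $y>m(\theta)$,

$$U^{\tilde f_\theta}(y)-U^{\tilde f_\theta}(m(\theta))\le U_{\rho(\theta)}(y)-U_{\rho(\theta)}(m(\theta)).$$

The right side is negative for some such $y$, so $m(\theta)$ does not minimize $U^{\tilde f_\theta}$. Every minimizer satisfies $y=\tilde f_\theta(y)$, and hence $y=f_{\rho(\theta)}(y)>m(\theta)$. By compactness there is a $\Delta>0$ such that, for all $\theta$ and all $y\in[N_0,B]$,

$$U^{\tilde f_\theta}(y)<\min U^{\tilde f_\theta}+\Delta\quad\Longrightarrow\quad(\theta,y)\in O. \tag{8}$$

Put $\eta=N_0\Delta/2$ and fix $r$ with $\epsilon(r)<\Delta/2$. Given $\theta$, apply Lemma 2 with $\varphi=\max(\tilde f_\theta-\eta,N_0)$ and $c=N_0$. Translate the result so that $\theta_0=\theta$. By (6) and (8), $(\theta,v[V](\theta))\in O$.

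For large $N$, uniformly in $\theta$, we have $\varphi\le\tilde f_{\theta'}$ whenever $|\theta'-\theta|\le r/N$. Then $V\le\tilde F(V)$, so $V\le\tilde W$. It follows that $(\theta,v[\tilde W](\theta))\in O$ for every $\theta$. Consequently $F(\tilde W)=\tilde F(\tilde W)=\tilde W$, and $v_N\ge v[\tilde W]>m$. Taking the supremum over barriers proves the lower bound.

Finally, $\int v_{\rm mp}(\theta;N_0)\,d\theta$ is nondecreasing in $N_0$. At each of its continuity points, the two outer terms in the proposition agree almost everywhere. ∎

## Appendix C: Proof of Proposition 3

The next lemma holds for general $G$. Its proof combines successive decoding, as in [3], with an interpolation of the kind used in [19], [6].

Put $c(\rho)=\int\rho(\theta)\Psi_\theta((W^\infty)^{-1})\,d\theta$, where $W^\infty$ is computed for the profile $\rho$. Let the random set $\mathcal A$ contain each user independently with probability $b$, and put

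$$j(b)=\frac1{NL}\,\mathrm E_{\mathcal A}\,I\big(x^{\mathcal A};Y\,\big|\,x^{\mathcal A^c},\mathcal S\big).$$

**Lemma 3.** For fixed $N$:

1. $\liminf_t\liminf_L\mathcal C^t_{\rm amp}\ge c(\rho)$.
2. $\mathcal C_{\rm sep}\le(\mathcal C_{\rm joint}-j(b))/(1-b)$ for $b<1$.
3. If $\rho'$ is obtained by setting $\rho$ to zero on finitely many arcs, then $\liminf_Lj(b)\ge\int_0^bc(b'\rho')\,db'/b'$.
4. $\limsup_L\mathcal C_{\rm joint}\le\min\Phi_\rho$.

*Proof.* (1) Round the channels to a finite $\varepsilon$-net whose cells have boundaries of limiting measure zero. Adjust the cell sizes by $o(L)$ users so that Fact 1 applies. The spreading matrix has bounded norm with probability tending to one. The posterior mean in (2) is uniformly Lipschitz in $\tilde y$, and it is Lipschitz in $(H,W)$ with constant $O(1+\|\tilde y\|)$ for $W\ge N_0I$. By induction on $t$, the rounded and original iterates differ, in empirical mean square and in probability, by an amount that vanishes as $L\to\infty$ and then $\varepsilon\to0$.

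For a uniformly chosen user $k$, the tuple $(x^k,\theta_k,G^k,\tilde y_k^t)$ therefore converges in law to $(x,\theta,G,D(\theta)Gx+n')$. Here $\theta$ has density proportional to $\rho$, and $n'\sim\mathcal{CN}(0,W^t)$ is independent. Mutual information is lower semicontinuous under weak convergence, so

$$\liminf_L\mathcal C^t_{\rm amp}\ge\int\rho\,\Psi_\theta((W^t)^{-1})\,d\theta .$$

Now let $t\to\infty$.

(2) By the chain rule,

$$j'(b)=\frac1{NL}\sum_k\mathrm E_{\mathcal A}\,I\big(x^k;Y\,\big|\,x^{\mathcal A^c\setminus\{k\}},\mathcal S\big).$$

The symbols are independent, so revealing fewer of them decreases each term. Thus $j$ is concave. The claim follows from $j(1)=\mathcal C_{\rm joint}$ and $j'(1)=\mathcal C_{\rm sep}$.

(3) Silencing users decreases $j$, so we may assume $\rho=\rho'$. The quantity $bj'(b)$ is the expected $\mathcal C_{\rm sep}$ of the subsystem $\mathcal A$, which almost surely has profile $b\rho$. Apply part 1 and Fatou's lemma.

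(4) Fix $\Lambda>0$. Give the receiver the first $l$ chips, together with an independent Gaussian observation of each $H^kx^k$ with inverse noise covariance $\tau\Lambda/L$. Let $\mathcal I(l,\tau)$ be the resulting information about the symbols, given $\mathcal S$. Let $Q$ be $1/L$ times the sum of the mean error covariances of the $H^kx^k$. Then $\partial_\tau\mathcal I=\operatorname{tr}(\Lambda Q)\in[0,q]$, with $q$ independent of $L$.

The next chip has prediction error covariance $N_0I+Q$, because its spreading coefficients are uncorrelated and independent of the past. The Gaussian maximum entropy bound and $\ln\det X\le\operatorname{tr}(X-I)$ give

$$\mathcal I(l+1,\tau)-\mathcal I(l,\tau)\le\ln\det(I+Q/N_0)\le\partial_\tau\mathcal I(l,\tau)+d(\Lambda).$$

Let $\bar{\mathcal I}(l,\tau)$ be the average of $\mathcal I(l,\cdot)$ over $[\tau,\tau+\sqrt L]$. Its derivative in $\tau$ is Lipschitz with constant $q/\sqrt L$, so

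$$\bar{\mathcal I}(l+1,\tau)\le\bar{\mathcal I}(l,\tau+1)+d(\Lambda)+q/\sqrt L .$$

Iterating gives $\mathcal I(L,0)\le\mathcal I(0,L)+Ld(\Lambda)+2q\sqrt L$. After division by $NL$, the right side tends to $\Phi_\rho(\Lambda)$. ∎

To prove Proposition 3, let $\rho_N$ be the notched profile. Take $\Lambda=T(\gamma_0)$ with $\gamma_0=1/v_{\rm opt}(\rho)$. By (5),

$$\Phi_{\rho_N}(\Lambda)\le\Phi_\rho(\Lambda)\le\int u(\rho)\,d\theta+\bar\rho P\,\|\mathcal K_N*\gamma_0-\gamma_0\|_1 .$$

The last term tends to zero by Fejér's theorem. Part 4 of Lemma 3 gives $\limsup\mathcal C_{\rm joint}\le\int u(\rho)\,d\theta$ in both systems.

Next consider the profile $b\rho_N$ and a continuity point $\theta$ of $\rho$. Fix $p>b\rho(\theta)$, enlarging $\bar\rho$ if needed. For large $N$, the arc of length $4/\lfloor\sqrt N\rfloor$ centered at $\theta$ has load at most $p$ and contains a notch. Proposition 1 gives $\limsup_Nv[W^\infty](\theta)\le v_{\rm opt}(p)$. The largest minimizer is upper semicontinuous in $p$, so we may let $p\downarrow b\rho(\theta)$. Fatou's lemma then yields

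$$\liminf_N\frac{c(b\rho_N)}b\ge\int\rho\,\psi\big(1/v_{\rm opt}(b\rho)\big)\,d\theta. \tag{9}$$

The number $\psi(1/v_{\rm opt}(p))$ is a supergradient of $u$ at $p$, and $u(0)=0$. By part 3 and (9), $\liminf j(b)\ge\int u(b\rho)\,d\theta$ in both systems. Taking $b=1$ proves (a).

Part 2 now gives

$$\limsup\mathcal C_{\rm sep}\le\int\frac{u(\rho)-u(b\rho)}{1-b}\,d\theta\le\int\rho\,\psi\big(1/v_{\rm opt}(b\rho)\big)\,d\theta .$$

Under the uniqueness hypothesis, the right side tends to $\mathcal C^*$ as $b\uparrow1$. Part 1 and (9) with $b=1$ give the matching lower bound for AMP in the notched system. If $\rho$ is constant on a proper arc and zero elsewhere, Proposition 1 with $J=\mathbb T$ gives (9) without notches. This proves (b). ∎

## Appendix D: Proof of Proposition 4

Constants $C$ depend only on $p$, $P$, and $N_0$. Put $\varepsilon=\sqrt\lambda+\alpha$. Since $R_{\rm opt}\le P/N_0$, we may assume $\varepsilon\le1$. For constant loads $q\in[0,p+1]$, let $u_N(q)=\min\Phi_q$. This function is nondecreasing, and $0\le u_N(q)\le qP/N_0$. By stationarity, every minimization below can be restricted to $0<\Lambda\le I/N_0$.

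*Step 1: Localization.* After a rotation, the empty arc is $A=[-\frac1{2N},\frac{r-1/2}N]$. The vectors $a(n/N)$ form an orthonormal basis. Let $\Pi$ project onto those with $0\le n<r$, and put $\Pi^\perp=I-\Pi$. For almost every $\omega$, a shift by $\omega$ moves at most $\min(r,2N|\omega|)$ grid points $n/N$ into $A$, and at most as many out of $A$. Substituting $\omega=n/N-\theta$ gives

$$N\int_A\operatorname{tr}(\Pi^\perp\Sigma_\theta)\,d\theta\le2r\lambda,\qquad N\int_{A^c}\operatorname{tr}(\Pi\Sigma_\theta)\,d\theta\le2r\lambda. \tag{10}$$

Write $\Lambda-\Pi\Lambda\Pi=\Pi^\perp\Lambda+\Pi\Lambda\Pi^\perp$. For $0\le E\le\Sigma_\theta$, the Cauchy–Schwarz inequality gives

$$\big|\operatorname{tr}[(\Lambda-\Pi\Lambda\Pi)E]\big|\le\frac2{N_0}\sqrt{P\operatorname{tr}(\Pi^\perp\Sigma_\theta)} .$$

Integrate $\nabla\Psi_\theta$ along the segment from $\Pi\Lambda\Pi$ to $\Lambda$ and use (10). This yields

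$$N\int_A\big|\Psi_\theta(\Lambda)-\Psi_\theta(\Pi\Lambda\Pi)\big|\,d\theta\le Cr\sqrt\lambda. \tag{11}$$

Let $\mu(q)$ be the minimum of $Nq\int_A\Psi_\theta(\Lambda')\,d\theta+d(\Lambda')$ over positive definite operators $\Lambda'$ on the range of $\Pi$, with $d$ computed on that range. Then $0\le\mu(q)\le Cr$.

Place $\lfloor N/r\rfloor$ consecutive translates of $A$ on the circle. Their projections are mutually orthogonal. In $N\Phi_q$, discard the remaining directions and use (11) on each translate. The total error is at most $CN\varepsilon$. By Fischer's determinant inequality, deleting the off-diagonal blocks of $\Lambda$ does not increase $d(\Lambda)$. The modified functional therefore has minimum $\lfloor N/r\rfloor\mu(q)$, and

$$|u_N(q)-\mu(q)/r|\le C\varepsilon. \tag{12}$$

*Step 2: An auxiliary minimization.* Put $\Sigma=pN\int_{A^c}\Sigma_\theta\,d\theta$. The matrix $\int\Sigma_\theta\,d\theta$ is the diagonal part of $\Sigma_0$, so $\Sigma\le pPI$. Define

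$$\mathcal M(q)=\min_\Lambda\Big[Nq\int_A\Psi_\theta(\Lambda)\,d\theta+\operatorname{tr}(\Lambda\Sigma)+d(\Lambda)\Big]. \tag{13}$$

By (10),

$$\|\Sigma-\Pi^\perp\Sigma\Pi^\perp\|_1\le2\|\Pi\Sigma\|_1\le2\sqrt{r\,\|\Sigma\|\operatorname{tr}(\Pi\Sigma)}\le Cr\sqrt\lambda .$$

Together with (11) and Fischer's inequality, this shows that $|\mathcal M(q)-\mu(q)-\mathcal M_0|\le Cr\sqrt\lambda$, where $\mathcal M_0$ does not depend on $q$. By (12), for $q\le p$ and $0<\delta\le1$,

$$\frac{\mathcal M(q+\delta)-\mathcal M(q)}r\ge u_N(q+\delta)-u_N(q)-C\varepsilon. \tag{14}$$

*Step 3: Sweeping.* Consider the profile $q1_{A^c}$ with $q\le p$. Add $\eta\operatorname{tr}\Lambda$ to the functional in (13), and let $\Lambda_\eta$ be a minimizer. Its inverse is

$$V=(N_0+\eta)I+\Sigma+Nq\int_A\nabla\Psi_\theta(\Lambda_\eta)\,d\theta .$$

Hence $W^0\le V$. Since $\nabla\Psi_\theta\le\Sigma_\theta$, we also have, for every $s$,

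$$F(V_s)\le D(s)\Big[N_0I+Nq\int\nabla\Psi_\theta(\Lambda_\eta)\,d\theta\Big]D(s)^H\le V_s-\eta I .$$

Lemma 1 gives $(W^\infty)^{-1}\ge D(s)\Lambda_\eta D(s)^H$ for all $s$. As $\eta\to0$, a subsequence of $\Lambda_\eta$ converges to a minimizer $\Lambda_0$ of (13). Therefore $\Psi_\theta((W^\infty)^{-1})\ge\Psi_{\theta'}(\Lambda_0)$ for all $\theta$ and $\theta'$.

Average over $\theta'\in A$, and use $\Lambda_0$ as a trial matrix for $\mathcal M(q+\delta)$. With (14), this gives

$$\Psi_\theta\big((W^\infty)^{-1}\big)\ge\frac{u_N(q+\delta)-u_N(q)-C\varepsilon}{\delta}\qquad\text{for every }\theta. \tag{15}$$

*Step 4: Comparison.* Take $q=p$ and $\delta=\kappa$ in (15). Part 1 of Lemma 3 gives

$$\kappa R_{\rm amp}\ge u_N(p+\kappa)-u_N(p)-C\varepsilon .$$

For the uniform system of load $p+\kappa$, put $b=p/(p+\kappa)$. Part 3 and (15) with $\delta=\sqrt\varepsilon$ give

$$\liminf_Lj(b)\ge(1-\alpha)\int_0^p\frac{u_N(q+\delta)-u_N(q)-C\varepsilon}\delta\,dq\ge u_N(p)-C\sqrt\varepsilon .$$

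Parts 2 and 4 then give

$$\kappa R_{\rm opt}\le u_N(p+\kappa)-u_N(p)+C\sqrt\varepsilon .$$

Subtracting the two bounds and using $\sqrt\varepsilon\le\lambda^{1/4}+\alpha^{1/2}$ completes the proof. ∎
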